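# Convex approximate subdifferential calculus in normed spaces: arbitrary approximations and the role of completeness

Claude

*Autonomous unpublished manuscript*

**Abstract**

Correa, Hantoute and Jourani proved that, for two lower semicontinuous convex functions with a proper sum on a Banach space, a limiting formula for the exact subdifferential of the sum is equivalent to a closure condition on the inf-convolution of the conjugates. We determine the normed spaces $X$ in which this equivalence holds for all such pairs and all topologies between the weak\* and the norm topology. They are the spaces in which $X+K=X^{**}$ for every compact convex subset $K$ of the completion such that $K\cap X$ is not closed. Besides the Banach spaces, this class contains a dense hyperplane of every infinite-dimensional reflexive Banach space. We also give necessary and sufficient conditions for the calculus formulas when the approximating functions are merely proper, with no convexity, monotonicity or convergence assumed. For the exact subdifferential, this last result requires the sum to have a complete epigraph. Finally, for pointwise convergent approximations, we find all the $\varepsilon>0$ for which the $\varepsilon$-subdifferential formula is valid.

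**Key words.** Convex functions, approximate subdifferential, calculus rules, biconjugates, incomplete normed spaces.

**Mathematics Subject Classification (2020):** 49J53 - 52A41 - 46N10 - 46B10

## 1 Introduction

Let $f,g$ be proper lower semicontinuous (lsc) convex functions on a real normed space $X$, with a common point in their domains. Let $(f_k)$, $(g_k)$ be sequences of functions meant to approximate them, and let $\tau$ be a topology on $X^*$ between the weak\* and the norm topology. For $\varepsilon\ge0$ we study the formula

$$\partial_\varepsilon(f+g)(x)=\bigcap_{\delta>\varepsilon}\tau\text{-}\liminf_{k\to\infty}\bigcup_{\substack{\delta_1+\delta_2=\delta\\ \delta_1,\delta_2\ge0}}\big(\partial_{\delta_1}f_k(x)+\partial_{\delta_2}g_k(x)\big)\quad\forall x\in X,\tag{$F_\varepsilon$}$$

and its relation to the condition

$$\overline{f^*\square g^*}^{\,w^*}=\overline{f^*\square g^*}^{\,\tau}.\tag{$C_\tau$}$$

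For constant sequences and $\tau=w^*$, the formula is the rule of Hiriart-Urruty and Phelps [9]. Correa, Hantoute and Jourani [4, Theorems 1 and 3] considered lsc convex functions $f_k\to f$, $g_k\to g$ converging pointwise, such that every $x^*\in X^*$ is the $\tau$-limit of sequences $(u_k^*)$, $(v_k^*)$ with

$$\limsup_k f_k^*(u_k^*)\le f^*(x^*),\qquad \limsup_k g_k^*(v_k^*)\le g^*(x^*).\tag{$R$}$$

They showed that $(C_\tau)$ then implies every $(F_\varepsilon)$. For nondecreasing sequences they proved two converses. The formulas $(F_\varepsilon)$, $\varepsilon>0$, taken together, imply $(C_\tau)$. If $X$ is a Banach space, $(F_0)$ alone implies $(C_\tau)$.

Our main result identifies the spaces in which the second converse is true. Let $\widehat X\subset X^{**}$ be the completion of $X$, and consider the property

$$X+K=X^{**}\ \text{ for every compact convex }K\subset\widehat X\text{ such that }K\cap X\text{ is not closed in }\widehat X.\tag{$P$}$$

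We prove that $(F_0)$ implies $(C_\tau)$ for all $f,g,\tau$ and all nondecreasing lsc convex approximations if and only if $X$ has $(P)$. Assumption $(R)$ is not needed for this. Banach spaces have $(P)$ trivially, and we construct incomplete spaces that have it, including inner product spaces.

One might have expected completeness to be necessary. The proof in [4] rests on the density of subgradients, which goes back to Brøndsted and Rockafellar [3], and such density fails without completeness (see Borwein–Tingley [2], Fonf [8] and Wachsmuth [14]). In fact, every incomplete space carries a proper lsc convex function with no subgradient at all (Lemma 6). Under $(P)$, however, a sum $f+g$ either has a complete epigraph or satisfies $(C_\tau)$ automatically.

The closest later work that we know is by Correa, Hantoute and López [5]. For constant sequences, they extend the characterization by all the formulas with $\varepsilon>0$ to nonconvex functions on locally convex spaces [5, Theorem 3]. Their criterion by exact subdifferentials [5, Theorem 5], which follows the line of Thibault [13], is again stated in Banach spaces. Our treatment of general sequences is related to Attouch's theorem and its extensions by Attouch–Beer [1] and Correa–Pérez-Aros–Santander [6]. Those theorems concern graph limits of the subdifferentials of one sequence of functions. Here the base point stays fixed and the two summands are kept apart.

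Section 2 collects the notation and the known results that we use. In Section 3, Theorem 2 characterizes the calculus formulas for arbitrary sequences of proper functions. The formulas turn out to force the convergence of $f_k+g_k$ up to additive constants (on the domain of the subdifferential, if only $(F_0)$ is assumed and the epigraph of $f+g$ is complete).

Section 4 contains the characterization by $(P)$ in Theorem 4 and the incomplete examples in Theorem 7. It also shows that completeness becomes necessary once arbitrary pointwise convergent approximations are allowed.

In Section 5 we show, for pointwise convergent sequences, that the positive $\varepsilon$ for which $(F_\varepsilon)$ holds are exactly those above an explicit threshold.

## 2 Preliminary results and notation

Throughout, $X$ is a real normed space and $\widehat X$ is its norm closure in $X^{**}$. The spaces $X$ and $\widehat X$ have the same dual. The symbol $w^*$ stands for $\sigma(X^*,X)$ on $X^*$ and for $\sigma(X^{**},X^*)$ on $X^{**}$. Compactness and closures refer to the norm unless another topology is named. We write $B_Z$ for the closed unit ball of $Z$, $\mathrm I_A$ for the indicator function of $A$, and $\mathbb R_+:=[0,+\infty)$.

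For a proper function $h:X\to\mathbb R\cup\{+\infty\}$ with Fenchel conjugate $h^*$, and for $\varepsilon\ge0$,

$$\partial_\varepsilon h(x):=\{x^*\in X^*\mid h(x)+h^*(x^*)\le\langle x^*,x\rangle+\varepsilon\},\qquad\partial h:=\partial_0h .$$

The set of proper lsc convex functions is $\Gamma_0(X)$. For $h\in\Gamma_0(X)$, the biconjugate $h^{**}$ is defined on $X^{**}$. It extends $h$, and its epigraph is the $w^*$-closure of $\operatorname{epi}h$. We call $(f,g)$ an *admissible pair* if $f,g\in\Gamma_0(X)$ and $\operatorname{dom}f\cap\operatorname{dom}g\ne\emptyset$. The inf-convolution is $(\varphi\square\psi)(z):=\inf_y\{\varphi(y)+\psi(z-y)\}$.

The letter $\tau$ always denotes a topology on $X^*$ between $w^*$ and the norm topology, and $\mathcal N_\tau(x^*)$ is the family of neighborhoods of $x^*$. A point $x^*$ belongs to $\tau\text{-}\liminf_kA_k$ if each $V\in\mathcal N_\tau(x^*)$ meets $A_k$ for all large $k$. For vector topologies this agrees with the definition in [4]. The upper epi-limit of functions $\psi_k$ on $X^*$ is

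$$(\operatorname{els}_\tau\psi_k)(x^*):=\sup_{V\in\mathcal N_\tau(x^*)}\limsup_k\ \inf_V\psi_k .$$

It is $\tau$-lsc, hence norm lsc. For a constant sequence it is the $\tau$-lsc hull $\overline\psi^{\,\tau}$.

The next two statements are known. For the first, see [15] and [5, Proposition 1].

**Theorem A.** *For an admissible pair, $\overline{f^*\square g^*}^{\,w^*}=(f+g)^*$. Condition $(C_\tau)$ for the norm topology is equivalent to*

$$(f+g)^{**}=f^{**}+g^{**}\quad\text{on }X^{**}.\tag{1}$$

**Theorem B.** *Let $h\in\Gamma_0(X)$ have a complete epigraph, as is always the case when $X$ is a Banach space.*

(a) *Every $x^*\in\operatorname{dom}h^*$ is the norm limit of points $x_n^*$ in the range of $\partial h$ with $h^*(x_n^*)\to h^*(x^*)$.*

(b) *The operator $\partial h$ is maximal monotone.*

(c) *For $x_0\in\operatorname{dom}\partial h$ and $y\in X$,*

$$h(y)-h(x_0)=\sup\Big\{\sum_{i=0}^n\langle x_i^*,x_{i+1}-x_i\rangle\ \Big|\ n\ge0,\ x_{n+1}=y,\ x_i^*\in\partial h(x_i)\text{ for }0\le i\le n\Big\}.$$

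**Proof.** The extension of $h$ by $+\infty$ belongs to $\Gamma_0(\widehat X)$ and has the same conjugate and the same subgradients. So we may assume that $X$ is complete.

Assertion (a) is contained in [15, Theorem 3.1.4], and we recall the argument. We may take $x^*=0$. Given $\eta>0$, choose $z$ with $h(z)\le\inf h+\eta$ and put $\lambda:=\eta/(1+\|z\|)$. Ekeland's principle [7] gives $y$ and $y^*\in\partial h(y)$ with $\lambda\|y-z\|\le\eta$ and $\|y^*\|\le\lambda\le\eta$. Then $h^*(y^*)=\langle y^*,y\rangle-h(y)\le h^*(0)+2\eta$. Since $h^*$ is lsc, (a) follows.

Assertion (b) is [12, Theorem A]. The supremum in (c) defines a function $p\in\Gamma_0(X)$ with $p(x_0)=0$ and $\partial h\subset\partial p$. Thus $\partial p=\partial h$ by (b). On a Banach space the subdifferential determines a function of $\Gamma_0(X)$ up to a constant [12, Theorem B], so $p=h-h(x_0)$. ■

## 3 Calculus rules for arbitrary approximations

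In this section $f_k,g_k:X\to\mathbb R\cup\{+\infty\}$ are arbitrary proper functions. We put

$$h_k:=f_k+g_k,\qquad\psi_k:=f_k^*\square g_k^*,\qquad\Psi:=\operatorname{els}_\tau\psi_k,$$

$$S_{k,\delta}(x):=\bigcup_{\substack{\delta_1+\delta_2=\delta\\ \delta_1,\delta_2\ge0}}\big(\partial_{\delta_1}f_k(x)+\partial_{\delta_2}g_k(x)\big),\qquad T_\varepsilon(x):=\bigcap_{\delta>\varepsilon}\tau\text{-}\liminf_kS_{k,\delta}(x).$$

Thus $(F_\varepsilon)$ reads $\partial_\varepsilon(f+g)=T_\varepsilon$. Since $S_{k,\delta}\subset\partial_\delta f_k+\partial_\delta g_k\subset S_{k,2\delta}$, we also have

$$T_0(x)=\bigcap_{\delta>0}\tau\text{-}\liminf_k\big(\partial_\delta f_k(x)+\partial_\delta g_k(x)\big).$$

The set $S_{k,\delta}(x)$ is empty if $h_k(x)=+\infty$. Otherwise it is contained in $\partial_\delta h_k(x)$, and

$$\{y^*\mid h_k(x)+\psi_k(y^*)<\langle y^*,x\rangle+\delta\}\subset S_{k,\delta}(x)\subset\{y^*\mid h_k(x)+\psi_k(y^*)\le\langle y^*,x\rangle+\delta\}.\tag{2}$$

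The second inclusion follows by addition. For the first, as in [4], split $y^*=u^*+v^*$ so that the two nonnegative Fenchel–Young gaps have sum less than $\delta$, and take $\delta_1$ equal to the first gap.

**Lemma 1** *Let $x\in X$ and $\varepsilon\ge0$.*

(a) *If $x^*\in T_\varepsilon(x)$, then $h_k(x)$ is finite for large $k$, and*

$$\liminf_k\big(h_k(y)-h_k(x)\big)\ge\langle x^*,y-x\rangle-\varepsilon\quad\forall y\in X.$$

(b) *If $h_k(x)\to\alpha\in\mathbb R$, then $T_\varepsilon(x)=\{x^*\mid\alpha+\Psi(x^*)\le\langle x^*,x\rangle+\varepsilon\}$.*

(c) *If $(h_k)$ converges pointwise to $h\in\Gamma_0(X)$, then $T_\varepsilon(x)\subset\partial_\varepsilon h(x)$.*

**Proof.** (a) Fix $\delta>\varepsilon$ and $\eta>0$. For large $k$, the $\tau$-neighborhood $\{y^*\mid|\langle y^*-x^*,y-x\rangle|<\eta\}$ meets $S_{k,\delta}(x)$. For these $k$, the value $h_k(x)$ is finite and $h_k(y)-h_k(x)\ge\langle x^*,y-x\rangle-\eta-\delta$. Let $\eta\downarrow0$ and $\delta\downarrow\varepsilon$.

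(b) Fix $\eta>0$. In the definitions of $\Psi(x^*)$ and $T_\varepsilon(x)$ it suffices to use neighborhoods $V$ on which $|\langle\cdot-x^*,x\rangle|<\eta$. If $x^*\in T_\varepsilon(x)$, then (2) gives

$$\limsup_k\inf_V\psi_k\le\langle x^*,x\rangle+\eta+\delta-\alpha\quad\forall\delta>\varepsilon.$$

This proves one inclusion. Conversely, let $\alpha+\Psi(x^*)\le\langle x^*,x\rangle+\varepsilon$ and $\delta>\varepsilon$, and take $\eta:=(\delta-\varepsilon)/3$. For large $k$ we have $h_k(x)<\alpha+\eta$, and some $y^*\in V$ satisfies $\psi_k(y^*)<\langle x^*,x\rangle+\varepsilon-\alpha+\eta$. By (2), $y^*\in S_{k,\delta}(x)$.

(c) If $x^*\in T_\varepsilon(x)$, then (a), applied to the points $y\in\operatorname{dom}h$, shows that $h(x)$ is finite and $x^*\in\partial_\varepsilon h(x)$. ■

**Theorem 2** *Let $X$ be a normed space, let $h\in\Gamma_0(X)$, and let $f_k,g_k$ be proper functions. The following assertions are equivalent:*

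(i) *$\partial_\varepsilon h(x)=T_\varepsilon(x)$ for all $x\in X$ and $\varepsilon\ge0$;*

(ii) *$\partial_\varepsilon h(x)\subset T_\varepsilon(x)$ for all $x\in X$ and $\varepsilon>0$;*

(iii) *there are $c_k\in\mathbb R$ such that $h_k-c_k\to h$ pointwise on $X$ and*

$$\operatorname{els}_\tau(\psi_k+c_k)\le h^*.\tag{3}$$

*If $\operatorname{epi}h$ is complete, the following three assertions are equivalent to one another:*

(iv) *$\partial h(x)=T_0(x)$ for all $x\in X$;*

(v) *$\partial h(x)\subset T_0(x)$ for all $x\in X$;*

(vi) *there are $c_k\in\mathbb R$ such that $h_k-c_k\to h$ pointwise on $\operatorname{dom}\partial h$ and (3) holds.*

**Proof.** Replacing $f_k$ by $f_k-c_k$ leaves $T_\varepsilon$ unchanged and turns $(h_k,\psi_k)$ into $(h_k-c_k,\psi_k+c_k)$. Hence Lemma 1(b),(c) gives (iii) $\Rightarrow$ (i), and Lemma 1(b) gives (vi) $\Rightarrow$ (v). The implications (i) $\Rightarrow$ (ii) and (iv) $\Rightarrow$ (v) are trivial.

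(ii) $\Rightarrow$ (iii). Let $x\in\operatorname{dom}h$ and $x^*\in\operatorname{dom}h^*$. By (ii),

$$x^*\in T_\varepsilon(x)\quad\text{whenever}\quad\varepsilon>h(x)+h^*(x^*)-\langle x^*,x\rangle.\tag{4}$$

Lemma 1(a) shows that $h_k(x)$ is eventually finite and that

$$\liminf_k\big(h_k(y)-h_k(x)\big)\ge\langle x^*,y\rangle-h^*(x^*)-h(x).$$

Taking the supremum over $x^*$, we obtain

$$\liminf_k\big(h_k(y)-h_k(x)\big)\ge h(y)-h(x)\quad\forall y\in X.\tag{5}$$

Fix $a\in\operatorname{dom}h$ and set $c_k:=h_k(a)-h(a)$ for large $k$. Then (5) with $x=a$ gives $\liminf_k(h_k-c_k)\ge h$ on $X$, and (5) with $y=a$ gives $\limsup_k(h_k-c_k)\le h$ on $\operatorname{dom}h$. So $h_k-c_k\to h$ on $X$. Now (4) and Lemma 1(b), both at the point $a$, give (3).

Assume from now on that $\operatorname{epi}h$ is complete.

(v) $\Rightarrow$ (vi). Let $x\in\operatorname{dom}\partial h$ and $y\in X$. Take a chain $x_0=x,x_1,\dots,x_{n+1}=y$ with $x_i^*\in\partial h(x_i)$ for $i\le n$. Adding the inequalities of Lemma 1(a) along the chain, as in the usual proof of Attouch's theorem, we get

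$$\liminf_k\big(h_k(y)-h_k(x)\big)\ge\sum_{i=0}^n\langle x_i^*,x_{i+1}-x_i\rangle .$$

By Theorem B(c), inequality (5) holds for every $x\in\operatorname{dom}\partial h$. This set is nonempty by Theorem B(a). Choosing $a$ in it and defining $c_k$ as before, we obtain $h_k-c_k\to h$ on $\operatorname{dom}\partial h$. By (v) and Lemma 1(b), inequality (3) holds on the range of $\partial h$. Its left-hand side is norm lsc, so Theorem B(a) extends it to $\operatorname{dom}h^*$. This last step follows the idea of [4, Theorem 3].

(v) $\Rightarrow$ (iv). If $x^*\in T_0(x)$ and $y^*\in T_0(y)$, Lemma 1(a) gives

$$\langle x^*,y-x\rangle\le\liminf_k\big(h_k(y)-h_k(x)\big)\le\limsup_k\big(h_k(y)-h_k(x)\big)\le\langle y^*,y-x\rangle.$$

So $T_0$ is monotone, and Theorem B(b) applies. ■

**Remark 1** The two groups of assertions differ even on $\mathbb R$. Let $h(x)=-\sqrt x$ with domain $\mathbb R_+$, and let $f_k=h+\mathrm I_{[1/k,\infty)}$ and $g_k=0$. Then (vi) holds with $c_k=0$, whereas (iii) fails at $x=0$.

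The following corollary contains Theorems 1 and 3 of [4], and shows where each of their hypotheses is used.

**Corollary 3** *Let $(f,g)$ be an admissible pair, let $h:=f+g$, and suppose that $f_k\to f$ and $g_k\to g$ pointwise.*

(a) *Formula $(F_\varepsilon)$ holds for all $\varepsilon\ge0$ if and only if it holds for all $\varepsilon>0$, if and only if $\Psi\le h^*$. If $\operatorname{epi}h$ is complete, these assertions are equivalent to $(F_0)$.*

(b) *If $\tau$ is a vector topology, then $(R)$ and $(C_\tau)$ together imply $\Psi\le h^*$.*

(c) *If $f_k\le f$ and $g_k\le g$ for all $k$, then $\Psi\le h^*$ implies $(C_\tau)$.*

(d) *If both sequences are nondecreasing, then*

$$T_\varepsilon(x)=\bigcap_{\delta>\varepsilon}\operatorname{cl}^\tau\Big(\bigcup_n\bigcap_{k\ge n}S_{k,\delta}(x)\Big)\quad\forall x\in X,\ \forall\varepsilon\ge0.$$

**Proof.** (a) Since $h_k\to h$, any constants as in Theorem 2(iii) or (vi) tend to $0$. So (3) means $\Psi\le h^*$.

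(b) Adding the sequences provided by $(R)$ at $u^*$ and at $v^*$ gives $\Psi(u^*+v^*)\le f^*(u^*)+g^*(v^*)$. Since $\Psi$ is $\tau$-lsc, $(C_\tau)$ and Theorem A yield $\Psi\le\overline{f^*\square g^*}^{\,\tau}=h^*$.

(c) Here $\psi_k\ge f^*\square g^*$, so $\Psi\ge\overline{f^*\square g^*}^{\,\tau}\ge\overline{f^*\square g^*}^{\,w^*}=h^*$.

(d) The inclusion $\supset$ is clear. Let $x^*\in T_\varepsilon(x)$, $V\in\mathcal N_\tau(x^*)$ and $\varepsilon<\delta'<\delta$. By Lemma 1(c), $h(x)$ is finite. Choose $n$ such that $h(x)-h_n(x)<\delta-\delta'$ and there is $y^*\in V\cap S_{n,\delta'}(x)$. For $k\ge n$,

$$h_k(x)+\psi_k(y^*)\le h(x)+\psi_n(y^*)<\langle y^*,x\rangle+\delta .$$

By (2), $y^*\in\bigcap_{k\ge n}S_{k,\delta}(x)$. ■

For general sequences, (3) cannot be replaced by $(C_\tau)$, even in the presence of $(R)$.

**Example 1** Let $X=\ell_1$, let $\tau$ be the norm topology, let $A$ be the positive cone, and let $u^*=(1/n)_{n\ge1}$. Put

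$$f=\mathrm I_A,\qquad g=g_k=\mathrm I_{\ker u^*},\qquad f_k=\mathrm I_{A_k},\quad A_k:=\{x\in A\mid\|x\|\le k\langle u^*,x\rangle\}.$$

Then $f_k\searrow f$ pointwise, and $(R)$ holds because $f_k^*\le f^*$. Also $f+g=\mathrm I_{\{0\}}$. For any $x^*$, the functional $x^*-k\|x^*\|u^*$ is nonpositive on $A_k$. Hence $\psi_k=0=(f+g)^*$, and every $(F_\varepsilon)$ holds. However, each $x^*\in\operatorname{dom}(f^*\square g^*)$ satisfies $\limsup_nx_n^*\le0$. This domain is not norm dense in $\ell_\infty$, so $(C_\tau)$ fails.

## 4 Calculus in incomplete spaces

We now come to the main theorem. Its proof is given after two lemmas.

**Theorem 4** *For a normed space $X$, the following assertions are equivalent:*

(i) *$X$ has property $(P)$;*

(ii) *for every admissible pair $(f,g)$, every $\tau$, and all nondecreasing sequences $(f_k)$, $(g_k)$ in $\Gamma_0(X)$ converging pointwise to $f$, $g$, formula $(F_0)$ implies $(C_\tau)$ and all the formulas $(F_\varepsilon)$, $\varepsilon>0$;*

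(iii) *equality (1) holds for every admissible pair such that*

$$\partial(f+g)(x)=\bigcap_{\delta>0}\operatorname{cl}\big(\partial_\delta f(x)+\partial_\delta g(x)\big)\quad\forall x\in X;\tag{6}$$

(iv) *equality (1) holds for every admissible pair such that $g$ is the indicator function of a closed hyperplane and $\partial(f+g)=\partial f+\partial g$ on $X$.*

Together with Corollary 3, this shows that the equivalences stated for Banach spaces in [4, Theorem 3] hold exactly in the spaces with property $(P)$.

**Lemma 5** *Suppose that $X$ has $(P)$. Let $F:X^{**}\to\mathbb R\cup\{+\infty\}$ be convex and $w^*$-lsc, and assume that $h:=F|_X$ is proper. Then $\operatorname{epi}h$ is complete or $F=h^{**}$.*

**Proof.** We have $h\in\Gamma_0(X)$. Moreover $F\le h^{**}$, because $\operatorname{epi}F$ is $w^*$-closed and contains $\operatorname{epi}h$.

Suppose that $\operatorname{epi}h$ is not complete. As it is closed in $X\times\mathbb R$, some sequence $(x_n,r_n)\in\operatorname{epi}h$ converges to a point $(\hat x,r)$ with $\hat x\in\widehat X\setminus X$. The closed convex hull $K$ of $\{x_n\}$ in $\widehat X$ is compact, and $K\cap X$ is not closed. By convexity and lower semicontinuity, $F\le M:=\sup_nr_n$ on $K$.

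Let $z\in\operatorname{dom}F$ and $t\in(0,1)$. By $(P)$, the point $-\frac{1-t}{t}z$ lies in $X+K$. So there is $a_t\in K$ with

$$z_t:=(1-t)z+ta_t\in X .$$

Then $h^{**}(z_t)=F(z_t)\le(1-t)F(z)+tM$. Since $K$ is bounded, $z_t\to z$ in norm as $t\downarrow0$. Hence $h^{**}(z)\le F(z)$. ■

The next lemma produces a function without subgradients, in the tradition of [2, 3, 8, 14]. We need control of its domain, so we give a direct construction.

**Lemma 6** *Let $(x_n)_{n\ge1}\subset X$ converge to $\hat x\in\widehat X$, and let $\hat y\in\widehat X$ be such that the segment $[\hat x,\hat y]$ does not meet $X$. Then there is $F\in\Gamma_0(\widehat X)$ with the following properties:*

(a) *$D:=\operatorname{dom}F$ is a compact subset of $\overline{\operatorname{co}}\{\hat y,x_1,x_2,\dots\}$ which contains $\hat y$ and meets $X$, and $-1\le F\le0$ on $D$;*

(b) *the function $F|_X\in\Gamma_0(X)$ has no subgradient at any point.*

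**Proof.** Passing to a subsequence, we may assume that $z_n:=x_{n+1}-x_n$ satisfies $\|z_n\|\le4^{-n}$. The set

$$\Lambda:=\{t=(t_n)_{n\ge0}\mid1\ge t_0\ge t_1\ge\dots\ge0\}$$

is convex, and compact in the product topology. For $t\in\Lambda$ put

$$L(t):=\hat y+t_0(x_1-\hat y)+\sum_{n\ge1}t_nz_n,\qquad\varphi(t):=-\sum_{n\ge1}2^{-n}\sqrt{t_n}.$$

Both series converge uniformly. So $L$ is continuous and affine, and $\varphi$ is continuous and convex. Define

$$F(z):=\min\{\varphi(t)\mid t\in\Lambda,\ L(t)=z\}$$

for $z\in D:=L(\Lambda)$, and $F:=+\infty$ elsewhere. By compactness, $F\in\Gamma_0(\widehat X)$. The partial sums of $L(t)$ are the convex combinations

$$(1-t_0)\hat y+\sum_{n=1}^N(t_{n-1}-t_n)x_n+t_Nx_{N+1}.\tag{7}$$

Also $L(0,0,\dots)=\hat y$ and $L(1,0,0,\dots)=x_1$. This proves (a).

Suppose that $x^*\in\partial(F|_X)(x)$ for some $x\in X$. Choose $t\in\Lambda$ with $L(t)=x$ and $\varphi(t)=F(x)$, and put $J:=\{n\ge1\mid t_{n-1}>t_n\}$. Let $n\in J$ and $0<s\le t_{n-1}-t_n$. Increasing the coordinate $t_n$ by $s$ gives a point of $\Lambda$ whose image under $L$ is $x+sz_n\in X$. Therefore

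$$-s4^{-n}\|x^*\|\le\langle x^*,sz_n\rangle\le F(x+sz_n)-F(x)\le-\frac{2^{-n}s}{\sqrt{t_n+s}+\sqrt{t_n}} .$$

Rearranging and letting $s\downarrow0$, we get

$$2^{n-1}\le\|x^*\|\sqrt{t_n}\quad\forall n\in J.$$

Thus $J$ is finite, and $t_n>0$ for each $n\in J$.

Let $N:=\max(J\cup\{0\})$. Then $t_n=t_N$ for all $n\ge N$, and passing to the limit in (7) gives

$$x=(1-t_0)\hat y+t_N\hat x+\sum_{n=1}^N(t_{n-1}-t_n)x_n .$$

Hence $(1-t_0)\hat y+t_N\hat x\in X$. The two coefficients are nonnegative, and their sum is positive: $t_N>0$ if $J\ne\emptyset$, and the sum equals $1$ if $J=\emptyset$. Dividing by this sum produces a point of $[\hat x,\hat y]\cap X$, a contradiction. ■

**Proof of Theorem 4.** (i) $\Rightarrow$ (ii). Put $h:=f+g$ and assume $(F_0)$. By Corollary 3(a),(c), it suffices to prove that $\Psi\le h^*$. If $\operatorname{epi}h$ is complete, this is Corollary 3(a).

Otherwise, consider $\psi_\infty:=\inf_k\psi_k$. The sequence $(\psi_k)$ is nonincreasing and bounded below by $h^*$, so $\psi_\infty$ is a proper convex function with a continuous affine minorant. Its conjugate on $X^{**}$ is

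$$F:=\sup_k\,(f_k^{**}+g_k^{**}),$$

which is convex and $w^*$-lsc, and satisfies $F|_X=h$. Lemma 5 gives $F=h^{**}$. By the Fenchel–Moreau theorem on $X^*$, the norm lsc hull of $\psi_\infty$ is therefore $h^*$. Since $\Psi\le\psi_\infty$ and $\Psi$ is norm lsc, $\Psi\le h^*$.

(ii) $\Rightarrow$ (iii). Take constant sequences and the norm topology, and use Theorem A.

(iii) $\Rightarrow$ (iv). The right-hand side of (6) always lies between $\partial f(x)+\partial g(x)$ and $\partial(f+g)(x)$.

(iv) $\Rightarrow$ (i). Suppose that $(P)$ fails. Then there is a compact convex set $K\subset\widehat X$ with $X+K\ne X^{**}$, and a sequence $x_n\in K\cap X$ converging to some $\hat x\notin X$. We construct a pair that violates (iv).

*Step 1: a hyperplane and a cone.* We choose a norm-one functional $u^*\in X^*$ and a vector $e\in X$ as follows.

- If $\widehat X$ is reflexive, $u^*$ is arbitrary and $\langle u^*,e\rangle=2$.
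- If $\widehat X$ is not reflexive, James's theorem [10] provides a $u^*$ that does not attain its norm on $B_{\widehat X}$. We then take $\langle u^*,e\rangle=1$.

In both cases $u^*>0$ on $e+B_{\widehat X}$. Put

$$\widehat H:=\{z\in\widehat X\mid\langle u^*,z\rangle=0\},\qquad H:=\widehat H\cap X,\qquad Q:=\mathbb R_+(e+B_{\widehat X}).$$

The convex cone $Q$ is closed, being generated by a closed bounded convex set that does not contain $0$. It has nonempty interior in $\widehat X$, and $Q\cap\widehat H=\{0\}$.

Let $\Pi$ be the projection of $\widehat X$ onto $\widehat H$ along $e$. The continuous affine map $z\mapsto\Pi(z-x_1)$ changes each point by an element of $X$. Replacing $K$, $x_n$, $\hat x$ by their images therefore preserves all our assumptions. So we may suppose that

$$0\in K\subset\widehat H .$$

*Step 2: a point $\hat y\in\widehat H$ with $[\hat x,\hat y]\cap X=\emptyset$.* If $\widehat X$ is not reflexive, take $\hat y:=\hat x$.

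Suppose that $\widehat X$ is reflexive, so that $X+K\ne\widehat X$. We claim that there is $v\in\widehat X$ with

$$v\notin X+K\quad\text{and}\quad v\notin X+\mathbb R_+\hat x.\tag{8}$$

If not, the convex set $X+K$ contains $\widehat X\setminus(X+\mathbb R_+\hat x)$. There are two cases.

If some $p\in\widehat X$ lies outside $X+\mathbb R\hat x$, then each $z\in X+\mathbb R_+\hat x$ is the midpoint of the points $z\pm p\in X+K$. Hence $X+K=\widehat X$, a contradiction.

Otherwise $X=\ker\zeta$ for a linear functional $\zeta$ on $\widehat X$ with $\zeta(\hat x)=1$, and $\zeta(K)\supset(-\infty,0)$. Choose $a_j\in K$ with $\zeta(a_j)=-4^j$, and put $a:=\sum_{j\ge1}2^{-j}a_j$. The points

$$b_j:=\frac{a-2^{-j}a_j}{1-2^{-j}}$$

are infinite convex combinations of points of $K$, so they belong to $K$. Moreover $\zeta(b_j)=(\zeta(a)+2^j)/(1-2^{-j})\to+\infty$. Thus $\zeta(K)=\mathbb R$, and again $X+K=\widehat X$. The claim is proved.

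As $K$ is bounded and $H\neq\{0\}$, there is $w\in H$ such that $\hat y:=w-\Pi v\notin K$. We have $\hat y\in\widehat H$ and $\hat y+v\in X$. Consequently, for $z\in\widehat X$ and $t\in[0,1)$,

$$(1-t)\hat y+tz\in X\quad\Longrightarrow\quad v\in X+\tfrac t{1-t}z.\tag{9}$$

Taking $z=\hat x$ and using (8), we see that $[\hat x,\hat y]\cap X=\emptyset$. If $z\in K$ and $t\le\frac12$, then $\frac t{1-t}z\in K$ because $0\in K$. So (8) and (9) also give

$$X\cap\operatorname{co}(\{\hat y\}\cup K)\subset K':=\{(1-t)\hat y+tz\mid\tfrac12\le t\le1,\ z\in K\}.\tag{10}$$

The set $K'$ is compact, and $\hat y\notin K'$ because $\hat y\notin K$.

*Step 3: the pair $(f,g)$.* Let $F$ and $D$ be given by Lemma 6. Then $D\subset\operatorname{co}(\{\hat y\}\cup K)\subset\widehat H$. Define

$$f:=(F\square\mathrm I_Q)|_X,\qquad g:=\mathrm I_H .$$

The function $F\square\mathrm I_Q$ is convex and bounded below. It is lsc on $\widehat X$, since $D$ is compact and $Q$ is closed. It agrees with $F$ on $\widehat H$, since $Q\cap\widehat H=\{0\}$. So $(f,g)$ is admissible and $h:=f+g=F|_X$. By Lemma 6(b), $\partial h$ is empty everywhere. As $\partial f+\partial g\subset\partial h$, the equality $\partial(f+g)=\partial f+\partial g$ holds on $X$, both sides being empty.

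We have $f\le0$ on $(D+Q)\cap X$. This set is dense in $D+Q$, because $D+Q$ is convex with nonempty interior in $\widehat X$. Moreover $g^*=\mathrm I_{\mathbb Ru^*}$. It follows that

$$f^{**}(z)+g^{**}(z)\le0\quad\text{for all }z\in\operatorname{cl}^{w^*}(D+Q)\text{ with }\langle u^*,z\rangle=0.\tag{11}$$

*Step 4: failure of (1).* Compact sets are $w^*$-closed in $X^{**}$. So $h^{**}=+\infty$ outside any compact set that contains $\operatorname{dom}h$.

If $\widehat X$ is reflexive, (11) applies to $z:=\hat y\in D$. By (10), $\operatorname{dom}h\subset K'$, so $h^{**}(z)=+\infty$.

If $\widehat X$ is not reflexive, choose $b\in B_{X^{**}}$ with $\langle u^*,b\rangle=-1$. By the choice of $u^*$, $b\notin\widehat X$. Goldstine's theorem shows that (11) applies to $z:=\hat y+e+b$. Since $z\notin\widehat X$, we have $z\notin D$, so $h^{**}(z)=+\infty$.

In both cases (1) fails. ■

We now show that Theorem 4 applies to spaces that are not complete. The construction is a transfinite selection of the kind used for Bernstein sets, and it relies on the axiom of choice.

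**Theorem 7** *An infinite-dimensional Banach space $Z$ has a proper dense subspace with property $(P)$ if and only if $Z$ is reflexive. In that case the subspace can be chosen to be a hyperplane.*

**Proof.** Let $X$ be a proper dense subspace of $Z$ with $(P)$. Take a sequence in $X$ converging to a point of $Z\setminus X$, and let $K$ be its closed convex hull. Then $Z^{**}=X^{**}=X+K\subset Z$, so $Z$ is reflexive.

Conversely, let $Z$ be reflexive. Choose a closed separable infinite-dimensional subspace $W\subset Z^*$. Restriction to $W$ defines a bounded linear surjection $\pi$ of $Z=Z^{**}$ onto the separable infinite-dimensional Banach space $Z_0:=W^*$.

Let $\mathcal K$ be the family of compact convex subsets of $Z_0$ with infinite-dimensional linear span. It has the cardinality $\mathfrak c$ of the continuum. For $K\in\mathcal K$, the span of $K$ is a Banach space under the gauge of the compact set $\operatorname{co}(K\cup-K)$. An infinite-dimensional Banach space has Hamel dimension at least $\mathfrak c$ [11]. So $K$ is not contained in the span of fewer than $\mathfrak c$ vectors.

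Enumerate $\mathcal K\times\mathbb Z$ as $(K_\alpha,m_\alpha)_{\alpha<\mathfrak c}$, and choose recursively

$$z_\alpha\in K_\alpha\setminus\operatorname{span}\{z_\beta\mid\beta<\alpha\}.$$

These vectors are linearly independent. Hence some linear functional $\zeta$ on $Z_0$ satisfies $\zeta(z_\alpha)=m_\alpha$ for all $\alpha$. By convexity, $\zeta(K)=\mathbb R$ for every $K\in\mathcal K$. In particular $\zeta$ is discontinuous, and so is $\zeta\circ\pi$, because $\pi$ is open. Thus $X:=\ker(\zeta\circ\pi)$ is a dense hyperplane of $Z$, and $\widehat X=X^{**}=Z$.

Let $K\subset Z$ be compact and convex, with $K\cap X$ not closed. Then $\zeta\circ\pi$ is not continuous on $K$, so $\pi(K)$ does not lie in a finite-dimensional subspace. Therefore $\pi(K)\in\mathcal K$ and $\zeta(\pi(K))=\mathbb R$. This says that $X+K=Z$. ■

**Remark 2** In these spaces the conclusion of Theorem 4 is not automatic, because (1) fails for some admissible pair in every incomplete space. To see this, carry out Step 1 with any sequence in $X$ converging to a point outside $X$. Then define $f$ and $g$ as in Step 3, with $F:=\mathrm I_{[0,\hat x]}$. We get $f+g=\mathrm I_{\{0\}}$, whereas $f^{**}(\hat x)+g^{**}(\hat x)\le0$ by (11).

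**Remark 3** An incomplete space with $(P)$ is barrelled. Hence assertions (ii)–(iv) of Theorem 4 fail, for instance, in $C[0,1]$ with the $L^2$ norm.

Indeed, let $A$ be a barrel in $X$, with closure $\overline A$ in $\widehat X$. By $(P)$, we have $\widehat X=\bigcup_n(n\overline A+K)$ for some compact set $K$. Baire's theorem gives $rB_{\widehat X}\subset n\overline A+K_1$ for some $r>0$, some $n$ and some translate $K_1$ of $K$. By compactness and density, $K_1\subset m\overline A+\frac r2B_{\widehat X}$ for some $m$. Comparing support functions yields $\frac r2B_{\widehat X}\subset(n+m)\overline A$. So $A=\overline A\cap X$ is a neighborhood of $0$.

If monotonicity is dropped, completeness is exactly what is needed to pass from $(F_0)$ to the other formulas.

**Corollary 8** *Fix $\tau$. The space $X$ is complete if and only if, for every admissible pair and all sequences in $\Gamma_0(X)$ converging pointwise to it, $(F_0)$ implies $(F_\varepsilon)$ for all $\varepsilon>0$.*

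**Proof.** For Banach spaces this is Corollary 3(a). Let $X$ be incomplete. Step 1 above and Lemma 6 with $\hat y=\hat x$ provide a closed hyperplane $H=\ker u^*$ and a function $h\in\Gamma_0(X)$ without subgradients, bounded below, whose domain is a bounded subset of $H$. In particular, $h^*$ is finite everywhere.

Choose $e_0\in X$ with $\langle u^*,e_0\rangle=1$ and $w\in H\setminus\{0\}$. Put $f:=h$, $g=g_k:=0$ and

$$f_k(x):=h\big(x-\langle u^*,x\rangle(e_0+kw)\big).$$

Then $f_k=h$ on $H$. For $x\notin H$, we have $f_k(x)=+\infty=h(x)$ when $k$ is large. So $f_k\to f$ pointwise, and $(F_0)$ holds by Lemma 1(c), both sides being empty.

The function $f_k$ is invariant under translations along $e_0+kw$. Hence $\psi_k(y^*)=f_k^*(y^*)$ is finite only if $\langle y^*,e_0+kw\rangle=0$. Take $x^*$ with $\langle x^*,w\rangle=1$. For large $k$, the $w^*$-neighborhood

$$\{y^*\mid\langle y^*,w\rangle>\tfrac12,\ |\langle y^*-x^*,e_0\rangle|<1\}$$

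misses $\operatorname{dom}\psi_k$. Thus $\Psi(x^*)=+\infty>h^*(x^*)$, and Corollary 3(a) shows that some $(F_\varepsilon)$ with $\varepsilon>0$ fails. ■

We close the section with the limiting rule of [13]. Say that $(f,g)$ satisfies $(L)$ if, for every $x\in X$, each $x^*\in\partial(f+g)(x)$ is the norm limit of a sequence $u_n^*+v_n^*$, where $u_n^*\in\partial f(u_n)$, $v_n^*\in\partial g(v_n)$ and

$$u_n,v_n\to x,\quad f(u_n)\to f(x),\quad g(v_n)\to g(x),\quad\langle u_n^*,u_n-x\rangle\to0,\quad\langle v_n^*,v_n-x\rangle\to0 .$$

For admissible pairs on a Banach space, $(L)$ is equivalent to (1), by [4, Theorem 14] or [5, Theorem 5]. The two implications turn out to hold in different classes of spaces.

**Corollary 9** *The implication $(L)\Rightarrow(1)$ holds for all admissible pairs if and only if $X$ has $(P)$. The implication $(1)\Rightarrow(L)$ holds for all admissible pairs if and only if $X$ is complete.*

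**Proof.** For each $\delta>0$, the sequences in $(L)$ eventually satisfy $u_n^*\in\partial_\delta f(x)$ and $v_n^*\in\partial_\delta g(x)$. So $(L)$ implies (6), and under $(P)$ it implies (1). If $(P)$ fails, the pair constructed in the proof of Theorem 4 satisfies $(L)$ vacuously and violates (1).

For the second assertion, only the incomplete case remains. By Lemma 6 there is $f\in\Gamma_0(X)$ without subgradients. Take $x_0\in\operatorname{dom}f$ and $g:=\mathrm I_{\{x_0\}}$. Then (1) holds and $\partial(f+g)(x_0)=X^*$, so $(L)$ fails. ■

## 5 Calculus at a single level

In a general normed space, the converses in [4, Theorem 3] and [5, Theorem 3] use the formulas for all $\varepsilon>0$. Here we determine what a single one of them implies. We keep the notation of Section 3.

**Theorem 10** *Let $X$ be a normed space, let $(f,g)$ be an admissible pair, and let $f_k,g_k$ be proper functions converging pointwise to $f,g$. Put $h:=f+g$ and*

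$$G:=\{x^*\mid\Psi(x^*)>h^*(x^*)\},\qquad\varepsilon_0:=\sup\{h(x)+\Psi(x^*)-\langle x^*,x\rangle\mid x\in\operatorname{dom}h,\ x^*\in G\},$$

*with $\varepsilon_0:=0$ if $G=\emptyset$. Then, for $\varepsilon>0$, formula $(F_\varepsilon)$ holds if and only if $\varepsilon\ge\varepsilon_0$.*

*In particular, suppose that $h-x^*$ is unbounded on $\operatorname{dom}h$ for every $x^*\in X^*$. Then $(F_\varepsilon)$ for one $\varepsilon>0$ implies $(F_\varepsilon)$ for all $\varepsilon\ge0$. If moreover $f_k\le f$ and $g_k\le g$ for all $k$, it also implies $(C_\tau)$.*

**Proof.** For $x^*\in G$ and $x\in\operatorname{dom}h$, put

$$d(x):=h(x)+h^*(x^*)-\langle x^*,x\rangle,\qquad\gamma:=\Psi(x^*)-h^*(x^*)\in(0,+\infty].$$

By Lemma 1(b),(c), formula $(F_\varepsilon)$ holds if and only if, for all such $x^*$ and $x$,

$$d(x)\le\varepsilon\quad\Longrightarrow\quad d(x)+\gamma\le\varepsilon.\tag{12}$$

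This is clearly true when $\varepsilon\ge\varepsilon_0$.

Conversely, assume (12) and fix $x^*\in G$. An lsc convex function is continuous on each segment contained in its domain. So $d(\operatorname{dom}h)$ is an interval, and its infimum is $0$. It therefore contains a number not exceeding $\varepsilon$. By (12), $\gamma$ is finite, and the interval meets $[0,\varepsilon-\gamma]$ and misses $(\varepsilon-\gamma,\varepsilon]$. Hence it is contained in $[0,\varepsilon-\gamma]$. Since $x^*\in G$ was arbitrary, $\varepsilon_0\le\varepsilon$.

This argument also shows that, under $(F_\varepsilon)$, the function $h-x^*$ is bounded on $\operatorname{dom}h$ for every $x^*\in G$. The additional hypothesis thus forces $G=\emptyset$, and Corollary 3(a),(c) applies. ■

The unboundedness hypothesis holds, for example, when $\operatorname{dom}h$ is not closed, or when $h$ is finite everywhere and not affine. Without it the threshold can be positive and finite, even in a Banach space.

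**Example 2** Let $X=c_0\times\mathbb R$, let $\tau$ be the norm topology, and take constant sequences. Let $(e_n)$ and $(e_n^*)$ be the unit vectors of $c_0$ and $\ell_1$, and put

$$C:=\{x\in c_0\mid0\le x_n\le1\ \ \forall n\},\qquad s_n:=\tfrac12(e_1+\dots+e_n),\qquad m(x^*):=\tfrac12\sum_nx_n^* .$$

The support function of $C$ is $\sigma_C=m+\frac12\|\cdot\|_1$. Let $g:=\mathrm I_{c_0\times\{0\}}$. Let $f$ be the closed convex hull of the function equal to $0$ on $C\times\{0\}$, to $-1$ at the points $(s_n,1/n)$, and to $+\infty$ elsewhere. Then

$$f^*(x^*,r)=\max\Big\{\sigma_C(x^*),\ 1+\sup_n\big(\langle x^*,s_n\rangle+r/n\big)\Big\}.$$

Since $g^*=\mathrm I_{\{0\}\times\mathbb R}$, taking the infimum over $r$ gives

$$(f^*\square g^*)(x^*,r)=m(x^*)+\max\{\tfrac12\|x^*\|_1,1\}.$$

This function is norm continuous, so it equals $\Psi$. It majorizes the $w^*$-lsc function $\sigma_C$, and its values at the points $(x^*-2e_n^*,r)$ tend to $\sigma_C(x^*)$. By Theorem A, $h^*(x^*,r)=\sigma_C(x^*)$, and therefore $h=\mathrm I_{C\times\{0\}}$. It follows that $G=\{(x^*,r)\mid\|x^*\|_1<2\}$ and

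$$\varepsilon_0=\sup_{\|x^*\|_1<2}\big(m(x^*)+1+\sigma_C(-x^*)\big)=\sup_{\|x^*\|_1<2}\big(1+\tfrac12\|x^*\|_1\big)=2 .$$

Formula $(F_0)$ fails by Corollary 3(a). So $(F_\varepsilon)$ holds exactly for $\varepsilon\ge2$, and $(C_\tau)$ fails.

## References

[1] Attouch, H.; Beer, G. *On the convergence of subdifferentials of convex functions.* Arch. Math. 60 (1993), 389–400.

[2] Borwein, J. M.; Tingley, D. W. *On supportless convex sets.* Proc. Amer. Math. Soc. 94 (1985), 471–476.

[3] Brøndsted, A.; Rockafellar, R. T. *On the subdifferentiability of convex functions.* Proc. Amer. Math. Soc. 16 (1965), 605–611.

[4] Correa, R.; Hantoute, A.; Jourani, A. *Characterizations of convex approximate subdifferential calculus in Banach spaces.* Trans. Amer. Math. Soc. 368 (2016), 4831–4854. Results are quoted with the numbering of the preprint.

[5] Correa, R.; Hantoute, A.; López, M. A. *Convex regularization and subdifferential calculus.* arXiv:2410.01436 (2024).

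[6] Correa, R.; Pérez-Aros, P.; Santander, J. P. *Duality for the Γ-convergence of convex functions.* arXiv:2509.21863 (2025).

[7] Ekeland, I. *On the variational principle.* J. Math. Anal. Appl. 47 (1974), 324–353.

[8] Fonf, V. P. *On supportless convex sets in incomplete normed spaces.* Proc. Amer. Math. Soc. 120 (1994), 1173–1176.

[9] Hiriart-Urruty, J.-B.; Phelps, R. R. *Subdifferential calculus using ε-subdifferentials.* J. Funct. Anal. 118 (1993), 154–166.

[10] James, R. C. *Characterizations of reflexivity.* Studia Math. 23 (1964), 205–216.

[11] Lacey, H. E. *The Hamel dimension of any infinite dimensional separable Banach space is c.* Amer. Math. Monthly 80 (1973), 298.

[12] Rockafellar, R. T. *On the maximal monotonicity of subdifferential mappings.* Pacific J. Math. 33 (1970), 209–216.

[13] Thibault, L. *Sequential convex subdifferential calculus and sequential Lagrange multipliers.* SIAM J. Control Optim. 35 (1997), 1434–1444.

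[14] Wachsmuth, G. *A convex, finite and lower semicontinuous function with empty subdifferential.* J. Convex Anal. 32 (2025), 877–882.

[15] Zălinescu, C. Convex analysis in general vector spaces. World Scientific, River Edge, NJ, 2002.
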